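# A Uniform Hoeffding Inequality for Markov Chains under Generalized Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized concentrability condition of Chen, Gupta, Sun and Shroff asks a Markov chain to converge only in the integral probability metric (IPM) generated by the functions of interest. It gives Hoeffding's inequality for each of these functions. We ask whether it allows all their means to be estimated at once. Sample averages cannot do this, even for threshold classifiers. We construct an estimator that can, for every bounded class definable in an o-minimal structure. This includes halfspaces and neural networks with unrestricted weights. Up to a lower-order term, the uniform error is a universal constant times $\sqrt{(1+\Gamma)(v+\log(1/\delta))/n}$, where $\Gamma$ is the concentrability constant and $v$ is the pseudo-dimension. The dependence on $\Gamma$, $v$ and $n$ is optimal. Definability cannot be replaced by finite VC dimension.

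## 1. Introduction

This paper concerns the estimation of the means of a whole class of functions from one trajectory of a Markov chain. For independent samples with law $\pi$, the basic result is the Vapnik–Chervonenkis (VC) inequality. If $\mathbf F$ is a suitably measurable class of $[0,1]$-valued functions of pseudo-dimension at most $v\ge1$, then with probability at least $1-\delta$,

$$\sup_{f\in\mathbf F}\Big|\frac1n\sum_{t=1}^n f(X_t)-\pi(f)\Big|\le C\sqrt{\frac{v+\log(1/\delta)}{n}}.\tag{1}$$

For one function this is Hoeffding's inequality. Learning requires the supremum, because the function that a learner returns depends on the sample.

The usual extension of (1) to Markov chains couples the chain with independent samples, which requires convergence in total variation. Chen et al. (2023) point out that many stable systems do not converge in this sense. They propose that a chain should only have to mix for the functions applied to it, and assume

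$$\Gamma_{\mathbf F}:=\sup_x\sum_{i\ge1}\mathrm{IPM}_{\mathbf F}\big(P^i(x,\cdot),\pi\big)<\infty,\qquad \mathrm{IPM}_{\mathbf F}(\mu,\nu):=\sup_{f\in\mathbf F}|\mu(f)-\nu(f)|.\tag{2}$$

Under this *generalized concentrability condition* they prove Hoeffding's inequality for each fixed $f\in\mathbf F$. Its use in learning depends on a further question: *does (2) allow all the means $\pi(f)$ to be estimated simultaneously, at the rate (1)?*

The standard methods suggest that it does not. For threshold classifiers, the left side of (1) can equal $1/2$ although $\Gamma_{\mathbf F}=0$, and empirical risk minimization (ERM) can fail.

We show that the answer is nevertheless positive for every o-minimal parametric model, with a different estimator. The main step partitions the parameter space by a fixed list of first-order formulas evaluated at the observations. With high probability the mean is nearly constant on every part. This is false for the classical partition by observed losses.

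Section 2 reviews definable classes. Section 3 states the main results, whose proofs are in the Appendix. Section 4 compares them with earlier work, and Section 5 gives applications.

### 1.1 Contributions

1. *A uniform Hoeffding inequality.* For every definable class, Theorem 3 attains (1) under (2) alone, with $n$ replaced by $n/(1+\Gamma_{\mathbf F})$ and an additional lower-order term. It needs no irreducibility, spectral gap, density, margin or Lipschitz assumption. The leading term is minimax optimal.
2. *Two tools.* Theorem 4 replaces the $\varepsilon$-net theorem, which fails under (2). Theorem 5 is a chaining argument that works although (2) gives no control of $L^2$ distances.
3. *Limits of the result.* ERM fails for every VC class of infinite Littlestone dimension. For a certain non-definable class of VC dimension at most two, every estimator fails.

### 1.2 Notations

Let $(X_t)_{t\ge0}$ be a Markov chain on a Polish space $\mathbb X$, with kernel $P$, an invariant law $\pi$, and an arbitrary initial law. We observe $U_t=\phi(X_t)$ for $1\le t\le n$, where $\phi:\mathbb X\to\mathbb U$ is Borel. Part of the state may thus be hidden.

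A loss is a function $\ell:\mathbb U\times\Theta\to[0,1]$. We write

$$f_\theta=\ell(\phi(\cdot),\theta),\qquad \mathbf F=\{f_\theta:\theta\in\Theta\},\qquad R(\theta)=\pi(f_\theta),\qquad \tau=1+\Gamma_{\mathbf F}.$$

The pseudo-dimension of $\ell$ is the VC dimension of the functions $(u,\xi)\mapsto\mathbf 1\{\ell(u,\theta)>\xi\}$. For a binary loss it is the VC dimension. Throughout, $v\ge1$ is an upper bound on it, and

$$\rho=\frac{\tau\,(v+\log(1/\delta))}{n}.$$

The empirical measure of $X_1,\dots,X_n$ is $\hat\pi_n$, and $\mathbb I=(0,1)$. The positive constants $c,C$ are universal, and $C_\ell$ depends only on $\ell$. Their values may change between occurrences.

## 2. Overview of Definable Classes

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^k$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

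We fix one such structure and call its members *definable*. A map is definable if its graph is. Any set described by a first-order formula in definable sets and maps is again definable.

The exponential function is definable in an o-minimal structure (Wilkie, 1996). Hence so is any fixed network built from affine maps, thresholds, ReLU, sigmoid and softmax units, as a joint function of its input and weights. Kratsios et al. (2026) list many further architectures.

**Proposition 1** (van den Dries, 1998, Chapters 3, 5 and 6). *Definable sets and maps are Borel. Let $(A_y)$ be the fibres of a definable set.*

1. *If $A_y\subseteq\mathbb R$, the number of boundary points of $A_y$ is bounded uniformly in $y$.*
2. *There is a definable map choosing a point of each nonempty $A_y$, and the choice can be made to depend only on the set $A_y$.*
3. *The family $(A_y)$ has finite VC dimension.*

Every nonempty definable subset of $\mathbb R^k$ is the image of $\mathbb I^k$ under a definable map. For a definable loss we may therefore take $\Theta=\mathbb I^D$. Such a loss has finite pseudo-dimension, and it is measurable enough for (1) to hold (Dudley, 1999).

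**Proposition 2** (Sauer's lemma; Haussler, 1995). *A binary class of VC dimension at most $v$ has at most $(m+1)^v$ patterns on $m$ points. For any probability measure $Q$ and $\alpha\in(0,1]$, a subset with pairwise $L^1(Q)$ distances greater than $\alpha$ has at most $e(v+1)(2e/\alpha)^v\le(30/\alpha)^v$ elements.*

## 3. Main Results

### 3.1 The Uniform Hoeffding Inequality

**Theorem 3.** *Let $\ell$ be a definable loss. For every $n\ge4$ there is an estimator $\hat R:\Theta\to[0,1]$, computed from $U_1,\dots,U_n$, with the following property. For every chain satisfying (2), every initial law and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}|\hat R(\theta)-R(\theta)|\le \varepsilon_n:=C\sqrt\rho+C_\ell\,\rho\log n.\tag{3}$$

*The estimator does not depend on $P$, $\Gamma_{\mathbf F}$ or $\delta$, and the function $\hat R$ takes finitely many values. If $\ell$ is not binary, the estimator uses independent randomization.*

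**Proof.** See Appendix A.4. ∎

**Remark.** In tail form, (3) gives, for $0<\epsilon\le1/(C_\ell\log n)$,

$$\mathbb P\Big(\sup_\theta|\hat R(\theta)-R(\theta)|>\epsilon\Big)\le\exp\Big(v-\frac{c\,n\epsilon^2}{1+\Gamma_{\mathbf F}}\Big).$$

The constant $C_\ell$ is not explicit and may be very large. We make no claim of computational efficiency.

The estimator has two stages. The first reduces the class to polynomially many functions, at a cost of order $\tau\log n/n$.

**Theorem 4.** *Let $\ell$ be definable and binary, and let $n\ge2$. There is a partition of $\Theta$ into at most $n^{C_\ell}$ parts, determined by $U_1,\dots,U_n$, such that the following holds under (2). With probability at least $1-\delta$, any two parameters in the same part satisfy*

$$|R(\theta)-R(\theta')|\le C_\ell\,\tau\log(n/\delta)/n.$$

The second stage estimates a finite class. The size of the class enters only the lower-order term.

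**Theorem 5.** *Let $\ell$ be binary, and let $|\Theta|\le N$ with $N\ge3$. There is an estimator, not depending on $P$, $\Gamma_{\mathbf F}$ or $\delta$, such that under (2), with probability at least $1-\delta$,*

$$\max_\theta|\hat R(\theta)-R(\theta)|\le C(\sqrt\rho+\rho\log N).$$

Theorems 4 and 5 are proved in Appendices A.2 and A.3.

### 3.2 Optimality and Necessity of the Assumptions

The leading term of (3) cannot be improved for any binary class of VC dimension at least two.

**Proposition 6.** *Let $\ell$ be binary with VC dimension $v\ge2$, and let $\tau_0\ge1$. For every estimator there is a stationary chain with $\tau\le\tau_0$ on which*

$$\mathbb E\sup_\theta|\hat R(\theta)-R(\theta)|\ge c\min\{1,\sqrt{\tau_0v/n}\}.$$

The next example shows why $\hat R$ cannot be the sample average.

**Example 7.** Let $h_\theta(z)=1$ if $z\ge\theta$ and $h_\theta(z)=-1$ otherwise, with loss $\mathbf 1\{h_\theta(z)\ne y\}$. The states are pairs $(z,y)$, where $y=\pm1$ and $z\in\mathbb I$ is an odd multiple of $2^{-j}$ for some $j\le n$. The next point is $z-y2^{-j-1}$ if $j<n$, and $1/2$ if $j=n$. Its label is a fair sign.

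From every state, every classifier has expected loss $1/2$ at the next step. Hence $\Gamma_{\mathbf F}=0$. But if the chain starts with $j=n$, the threshold $z_n-y_n2^{-n-1}$ classifies all $n$ observations correctly. So $\mathrm{IPM}_{\mathbf F}(\hat\pi_n,\pi)=1/2$.

If the zero function is added to $\mathbf F$, it agrees on the whole sample with a function of mean $1/2$. Thus Theorem 4 fails for the partition by observed losses.

The same obstacle defeats ERM. A binary tree of instances is *shattered* if, along each path from the root to a leaf, some classifier labels every instance by the direction that the path takes there. The Littlestone dimension is the supremum of the depths of complete shattered trees. It is infinite for thresholds and halfspaces.

**Proposition 8.** *Consider the 0–1 loss of a class with VC dimension $v$ and Littlestone dimension at least $n$. For every ERM rule on $n$ observations, there is a finite chain with $\Gamma_{\mathbf F}=0$ on which the expected excess risk is at least $c/v$.*

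Finally, Theorem 3 needs an assumption beyond finite VC dimension.

**Proposition 9.** *For each integer $T\ge12$ there is a binary loss with $|\Theta|=2^{2^T}$ and VC dimension at most two that has the following property. Let $\tau_0\ge1$ and $\beta=\min\{1/2,\ \tau_0T/(12n)\}$. Every estimator, on some stationary finite chain with $\tau\le\tau_0$, has uniform error at least $\beta/2$ with probability at least $1/2$. There is also one countable class of VC dimension at most two for which this holds for all $T$.*

Finite classes are definable with $D=1$. Proposition 9 therefore also shows that $C_\ell$ cannot be bounded in terms of $v$ and $D$. The three propositions are proved in Appendix A.5.

## 4. Comparison to Existing Results

### 4.1 One Function

The tail bound of Chen et al. (2023) has an exponent of order $n\epsilon^2/\tau^2$. For one function, the order $n\epsilon^2/\tau$ follows from the inequalities of Rio (2017, Chapter 2). Our Lemma 12 is a version that adapts to the observed size of the function. Like Glynn and Ormoneit (2002), it uses the Poisson equation.

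Chen et al. (2023, Section 5.1) also state a bound for ERM with strongly convex losses. Their argument applies the inequality for a fixed function at the empirical minimizer, which depends on the data. It therefore does not give a uniform bound.

### 4.2 Chains Converging in Total Variation

Yu (1994) obtains rates for VC classes under $\beta$-mixing. Agarwal and Duchi (2013) analyze stable online learners under similar assumptions. These assumptions concern all measurable functions, whereas (2) concerns only $\mathbf F$. Adams and Nobel (2010) prove uniform convergence for countable VC classes under ergodicity alone, without a rate.

### 4.3 Weaker Notions of Convergence

The closest assumptions to (2) are the discrepancy of Kuznetsov and Mohri (2015) and the mixing condition of Abélès et al. (2025). Both involve only the loss class. The resulting bounds depend on sequential complexities (Rakhlin et al., 2015) or on the regret of an online learner. They give no uniform guarantee for classes of infinite Littlestone dimension.

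For unrestricted processes, Dawid and Tewari (2020) show that learnability, learnability by ERM and finite Littlestone dimension are equivalent. Theorem 3 and Proposition 8 show that under (2) the first of these separates from the other two.

Other results use the geometry of a particular generator. Examples are distribution functions (Dedecker and Prieur, 2007), Lipschitz functions (Kloeckner, 2020), and kernel balls under an additional spectral gap assumption (Kachaiev et al., 2026). They bound the empirical measure, so by Example 7 they cannot extend to all definable classes.

### 4.4 Techniques

Forming a cover on one part of a sample and estimating on another goes back to Buescher and Kumar (1996), for independent data. Eliminating a variable by substituting a point between two breakpoints is the method of Ferrante and Rackoff (1975). Lemma 13 is a known form of cell decomposition (Basu, 2010; Chernikov et al., 2020), and Theorem 5 adapts Dudley's chaining. The main new step is Lemma 14, in which the chain supplies the breakpoints needed to eliminate unknown parameters.

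## 5. Applications

### 5.1 Risk Minimization with Markovian Samples

**Corollary 10.** *In the setting of Theorem 3, let $\hat\theta$ minimize $\hat R$. With probability at least $1-\delta$,*

$$R(\hat\theta)\le\inf_\theta R(\theta)+2\varepsilon_n.$$

*On the same event, $|\hat R(\tilde\theta)-R(\tilde\theta)|\le\varepsilon_n$ for any parameter $\tilde\theta$ computed from the same trajectory.*

**Proof.** On the event (3), $R(\hat\theta)\le\hat R(\theta)+\varepsilon_n\le R(\theta)+2\varepsilon_n$ for every $\theta$. The second claim is contained in (3). ∎

Thus every fixed definable architecture with a bounded definable loss is learnable under (2). The risk of a network trained by any method can also be certified without held-out data, given an upper bound on $\Gamma_{\mathbf F}$.

### 5.2 Estimating the Invariant Distribution

**Corollary 11.** *Let a chain on $\mathbb R^k$ satisfy (2) for the indicators of closed halfspaces. With probability at least $1-\delta$, the distribution functions of all one-dimensional projections of $\pi$ can be estimated simultaneously within $\varepsilon_n$, with $v=k+1$. The same holds for the Tukey depth $x\mapsto\inf\{\pi(H):H\ni x\text{ a closed halfspace}\}$.*

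**Proof.** Apply Theorem 3 to halfspaces. Taking an infimum does not increase a uniform error. ∎

## 6. Conclusion

For definable classes, convergence in the IPM of the class suffices to estimate all means at the optimal rate, although sample averages may fail. We leave three questions open.

- For semialgebraic classes, can $C_\ell$ be polynomial in the size of the defining formula?
- Is there a combinatorial dimension that characterizes the classes estimable under (2)?
- What is the optimal dependence on $N$ in Theorem 5? Proposition 9 shows that it is at least $\log\log N$.

## Appendix A. Proofs of Section 3

Events that quantify over parameters are universally measurable, and we work with completed probability measures.

### A.1 An Inequality for One Function

**Lemma 12.** *Assume (2). Let $g=f-f'$ with $f,f'\in\mathbf F\cup\{0\}$. For every initial law, $\alpha\ge0$ and $\sigma>0$,*

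$$\mathbb P\Big(\hat\pi_n(|g|)\le\alpha\ \text{ and }\ |\hat\pi_n(g)-\pi(g)|>12\sqrt{\tau\alpha\sigma/n}+16\tau\sigma/n\Big)\le4e^{-\sigma}.$$

**Proof.** Put $a=g-\pi(g)$ and $G=\sum_{i\ge1}P^ia$. Then $|a|\le2$, $|G|\le2\Gamma_{\mathbf F}$ and $P(a+G)=G$.

Let $|\lambda|\le1/(8\tau)$ and $y=\lambda a/(1+\lambda G)$. Then $|\lambda G|\le1/4$ and $|y|\le1/3$, so

$$\log(1+y)\ge y-y^2\ge\lambda a-\big(\tfrac83\Gamma_{\mathbf F}+\tfrac{32}9\big)\lambda^2|a|\ge\lambda a-4\tau\lambda^2|a|.$$

Hence $(1+\lambda G)e^{\lambda a-4\tau\lambda^2|a|}\le1+\lambda(a+G)$ pointwise. Since $P(a+G)=G$, the process

$$\big(1+\lambda G(X_t)\big)\exp\Big(\sum_{i=1}^t\big[\lambda a(X_i)-4\tau\lambda^2|a(X_i)|\big]\Big)$$

is a supermartingale. The exponential factor therefore has expectation at most $5/3$.

Write $\Delta=|\hat\pi_n(g)-\pi(g)|$ and fix $\lambda\in(0,1/(8\tau)]$. Markov's inequality for $\lambda$ and $-\lambda$ gives, with probability at least $1-4e^{-\sigma}$,

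$$\Delta\le4\tau\lambda\,\hat\pi_n(|a|)+\sigma/(n\lambda).$$

If $\hat\pi_n(|g|)\le\alpha$, then $\hat\pi_n(|a|)\le\alpha+|\pi(g)|\le2\alpha+\Delta$. As $4\tau\lambda\le1/2$, we obtain $\Delta\le16\tau\lambda\alpha+2\sigma/(n\lambda)$. Take $\lambda=\min\{1/(8\tau),\sqrt{\sigma/(8\tau\alpha n)}\}$. ∎

Divide time into blocks of length $b$, and put $\eta=16\tau\sigma/b$ and $p=4e^{-\sigma}$. The case $\alpha=0$ gives the following separation property.

> **(S)** If $|R(\theta)-R(\theta')|>\eta$, then from every state, with probability at least $1-p$, the next block contains an observation $u$ with $\ell(u,\theta)\ne\ell(u,\theta')$.

### A.2 Proof of Theorem 4

We use three conventions.

*Codes.* A code space is a set $\mathbb K=\mathbb U^r\times\{1,\dots,K\}$. For $S\subseteq\mathbb U$, put $\mathbb K[S]=S^r\times\{1,\dots,K\}$. A product of code spaces is identified with a code space.

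*Breakpoints.* Let $g(y,s)$, with $s\in\mathbb I$, be definable and take finitely many values. The breakpoints of $g(y,\cdot)$ are $0$, $1$ and the points at which it is not locally constant. By Proposition 1 there are at most $K$ of them, with $K$ independent of $y$. Listing them in increasing order, and repeating the last as needed, gives a definable function of $y$ and an index $j\le K$.

*Pieces.* Write $\langle a,a'\rangle=\{a+\lambda(a'-a):\lambda\in\mathbb I\}$. Let $B\subset[0,1]$ be finite and contain $0$ and $1$. The piece of $B$ around $s\in\mathbb I$ is $\langle a,a'\rangle$, where $a=\max(B\cap[0,s])$ and $a'=\min(B\cap[s,1])$. It equals $\{s\}$ if $s\in B$. Otherwise it is an open interval that contains $s$ and misses $B$.

We include a proof of the following known lemma for completeness.

**Lemma 13.** *Let $\mathbb U$ be any definable set, and let $g$ be a definable function on $\mathbb U\times\mathbb I^D$ with finitely many values. There are a code space $\mathbb K$ and a definable family $(\Delta_\kappa)_{\kappa\in\mathbb K}$ of subsets of $\mathbb I^D$ with the following property. For every finite nonempty $S\subseteq\mathbb U$ and every $\theta$, there is $\kappa\in\mathbb K[S]$ such that $\theta\in\Delta_\kappa$ and $g(u,\cdot)$ is constant on $\Delta_\kappa$ for all $u\in S$.*

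**Proof.** We use induction on $D$. The case $D=0$ is trivial. Write points of $\mathbb I^D$ as $(y,s)$ with $s\in\mathbb I$.

For a code $\kappa=(u,j,u',j')$, put $J_\kappa(y)=\langle a,a'\rangle\cap\mathbb I$. Here $a$ is breakpoint $j$ of $g(u,y,\cdot)$, and $a'$ is breakpoint $j'$ of $g(u',y,\cdot)$. Define $g'((\kappa,u''),y)$ to be the value of $g(u'',y,\cdot)$ on $J_\kappa(y)$ if it takes exactly one value there, and a new symbol otherwise.

Let $\theta=(y_0,s_0)$. Take the breakpoints of all the functions $g(u,y_0,\cdot)$ with $u\in S$, and choose $\kappa$ so that $J_\kappa(y_0)$ is their piece around $s_0$. The induction hypothesis for $g'$ gives a set $\Delta'\ni y_0$ on which $g'((\kappa,u''),\cdot)$ is constant for all $u''\in S$. The required set is $\{(y,s):y\in\Delta',\ s\in J_\kappa(y)\}$. It is specified definably by a code over $S$ of fixed length. ∎

If $S$ is a large independent sample from the invariant law, these cells cover $\Theta$, and $R$ is nearly constant on each. Such a sample is not available. The next lemma shows that each of these unknown cells is likely to lie inside a set coded by the actual observations, on which $R$ is still nearly constant.

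In the statement, $s$ specifies the unknown cell, the last $d$ coordinates run through the cell, and $w$ is an auxiliary parameter for the induction. We write $S_m=\{U_1,\dots,U_{mb}\}$, and $I^{+r}=I+[-r,r]$ for an interval $I$.

**Lemma 14.** *Let $\ell$ be definable and binary. Let $k,d\ge0$, let $\mathbb W$ be definable, and let $\psi:\mathbb W\times\mathbb I^k\times\mathbb I^d\to\Theta$ be definable. There are an integer $m\ge1$, a code space $\mathbb K$ and a definable map $\iota:\mathbb W\times\mathbb K\times\mathbb I^k\to\mathbb I^k$, all depending only on $\psi$ and $\ell$, with the following property.*

*Assume (S). Fix $w$, $s$ and a closed interval $I\supseteq R(\psi(w,s,\mathbb I^d))$. From every initial state, with probability at least $1-mp$, there is $\kappa\in\mathbb K[S_m]$ such that $J=\iota(w,\kappa,\mathbb I^k)$ satisfies*

$$s\in J\qquad\text{and}\qquad R(\psi(w,J,\mathbb I^d))\subseteq I^{+m\eta}.$$

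**Proof.** Let $E(k,d)$ denote the statement for all $\mathbb W$ and $\psi$. The statement $E(0,d)$ is trivial. We prove two implications:

$$E(d,0)\ \Rightarrow\ E(1,d),\qquad\qquad E(1,d)\text{ and }E(k,d+1)\ \Rightarrow\ E(k+1,d)\quad(k\ge1).$$

The lemma then follows by induction on $k+d$ and, for a fixed sum, on $k$.

**Step 1: $E(d,0)$ implies $E(1,d)$.** Apply $E(d,0)$ to $\psi$, with $(w,s)$ as the auxiliary parameter and the last $d$ coordinates as the unknown ones. This gives $m_0$, $\mathbb K_0$ and $\iota_0$. Define

$$\gamma(w,\kappa,s)=\psi\big(w,s,\iota_0((w,s),\kappa,(\tfrac12,\dots,\tfrac12))\big).$$

For every $\kappa$ and $s$,

$$\gamma(w,\kappa,s)\in\psi(w,s,\mathbb I^d).\tag{4}$$

Moreover, for fixed $(w,s,t)$, with probability at least $1-m_0p$ some $\kappa\in\mathbb K_0[S_{m_0}]$ satisfies

$$|R(\gamma(w,\kappa,s))-R(\psi(w,s,t))|\le m_0\eta.\tag{5}$$

Now fix $w$, $s_0$ and $I\supseteq R(\psi(w,s_0,\mathbb I^d))$. Let $B$ be the finite random set of all breakpoints of the functions

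$$s\mapsto\ell(u,\gamma(w,\kappa,s)),\qquad \kappa\in\mathbb K_0[S_{m_0}],\quad u\in S_{m_0+1}.$$

Call $s$ *bad* if $R(\psi(w,s,t))\notin I^{+(m_0+1)\eta}$ for some $t$. The set of bad points is not random, and $s_0$ is not bad.

Let $s_1>s_0$ be bad, with witness $t$. By (5), with probability at least $1-m_0p$ some $\kappa\in\mathbb K_0[S_{m_0}]$ has $R(\gamma(w,\kappa,s_1))\notin I^{+\eta}$. By (4), $R(\gamma(w,\kappa,s_0))\in I$. These two risks therefore differ by more than $\eta$.

Condition on the first $m_0$ blocks and fix such a $\kappa$. By (S), with probability at least $1-p$ the next block contains $u$ for which $\ell(u,\gamma(w,\kappa,\cdot))$ differs at $s_0$ and $s_1$. This function then has a breakpoint in $[s_0,s_1]$. Hence

$$\mathbb P\big(B\cap[s_0,s_1]\ne\emptyset\big)\ge1-(m_0+1)p.\tag{6}$$

Let $s^+$ be the infimum of the bad points above $s_0$, and let $s_1$ run through a nonincreasing sequence of bad points tending to $s^+$. The events in (6) are nested, because $B$ does not depend on $s_1$. Since $B$ is finite, their intersection is the event that $B$ meets $[s_0,s^+]$. Thus (6) holds with $s^+$ in place of $s_1$. If there is no bad point above $s_0$, the same is true with $s^+=1\in B$.

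The same argument applies below $s_0$. So, with probability at least $1-2(m_0+1)p$, the piece of $B$ around $s_0$ contains no bad point.

Each point of $B$ is a definable function of $w$ and a code $(\kappa,u,j)$. Let $\mathbb K$ consist of pairs of these codes. For a pair specifying points $a$ and $a'$, let $\iota$ send $\lambda$ to $a+\lambda(a'-a)$, or to $1/2$ if that value is outside $\mathbb I$. This proves $E(1,d)$ with $m=2(m_0+1)$.

**Step 2: $E(1,d)$ and $E(k,d+1)$ imply $E(k+1,d)$.** Write the unknown coordinates as $(y,s)\in\mathbb I^k\times\mathbb I$. Apply $E(1,d)$ with auxiliary parameter $(w,y)$ to obtain $m_1$, $\mathbb K_1$ and $\iota_1$. Define

$$\psi'\big((w,\kappa),y,(\lambda,t)\big)=\psi\big(w,y,\iota_1((w,y),\kappa,\lambda),t\big).$$

Apply $E(k,d+1)$ to $\psi'$, with auxiliary parameter $(w,\kappa)$, to obtain $m_2$, $\mathbb K_2$ and $\iota_2$. Put $\mathbb K=\mathbb K_1\times\mathbb K_2$ and

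$$\iota\big(w,(\kappa,\kappa'),(\lambda',\lambda)\big)=\big(y,\ \iota_1((w,y),\kappa,\lambda)\big),\qquad\text{where } y=\iota_2((w,\kappa),\kappa',\lambda').$$

Fix $w$, $(y_0,s_0)$ and $I$. With probability at least $1-m_1p$, the first $m_1$ blocks give $\kappa$ with

$$s_0\in\iota_1((w,y_0),\kappa,\mathbb I),\qquad R\big(\psi'((w,\kappa),y_0,\mathbb I^{d+1})\big)\subseteq I^{+m_1\eta}.$$

Condition on these blocks and fix such a $\kappa$. With probability at least $1-m_2p$, the next $m_2$ blocks give $\kappa'$ such that $J'=\iota_2((w,\kappa),\kappa',\mathbb I^k)$ contains $y_0$ and

$$R\big(\psi'((w,\kappa),J',\mathbb I^{d+1})\big)\subseteq I^{+(m_1+m_2)\eta}.$$

Then $J=\iota(w,(\kappa,\kappa'),\mathbb I^{k+1})$ contains $(y_0,s_0)$, and $\psi(w,J,\mathbb I^d)=\psi'((w,\kappa),J',\mathbb I^{d+1})$. This proves $E(k+1,d)$ with $m=m_1+m_2$. ∎

**Proof of Theorem 4.** Take $\Theta=\mathbb I^D$, and apply Lemma 13 to $\ell$. Parametrize the resulting code space definably by a cube $\mathbb I^k$, and write the cells as $\Delta_s$ with $s\in\mathbb I^k$.

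There is a definable map $\psi$ with $\psi(s,\mathbb I^D)=\Delta_s$ whenever $\Delta_s\ne\emptyset$. It fixes the points of $\Delta_s$ and sends the other points to a definably chosen point of $\Delta_s$. Apply Lemma 14 to $\psi$, with $\mathbb W$ a single point, to obtain $m$, $\mathbb K$ and $\iota$. The sets

$$A_\kappa=\psi\big(\iota(\kappa,\mathbb I^k),\mathbb I^D\big),\qquad\kappa\in\mathbb K,$$

form a definable family that depends only on $\ell$.

Place two parameters in the same part if they belong to the same sets $A_\kappa$ for $\kappa\in\mathbb K[\{U_1,\dots,U_n\}]$. There are at most $Kn^r$ such codes. The family $(\{\kappa:\theta\in A_\kappa\})_\theta$ has finite VC dimension. By Sauer's lemma there are at most $n^{C_\ell}$ parts.

It remains to bound the variation of $R$ on a part. Applying (1) to independent samples from $\pi$ gives a fixed set $S\subseteq\mathbb U$ with $|S|\le Cvn^2$, such that parameters with equal losses on $S$ have risks within $1/n$. By Lemma 13, $\Theta$ is covered by at most $n^{C_1}$ fixed cells, on each of which $R$ varies by at most $1/n$. Here $C_1$ depends only on $\ell$. These cells are used only in the analysis.

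We may assume $n\ge m$, since otherwise the claim is trivial for large $C_\ell$. Take $b=\lfloor n/m\rfloor$ and $\sigma=\log(4mn^{C_1}/\delta)$ in (S). Apply Lemma 14 to each cell. With probability at least $1-n^{C_1}mp=1-\delta$, every cell lies in a set $A_\kappa$, coded by the sample, on which $R$ varies by at most

$$1/n+2m\eta\le C_\ell\,\tau\log(n/\delta)/n.$$

Every $\theta$ then lies in such a set, and so does the whole part containing $\theta$. ∎

### A.3 Proof of Theorem 5

Put $J=1+\lceil\log_2\log N\rceil$ and $\alpha_j=2^{1-j}$. Then $\alpha_J\le1/\log N$ and $J^4\le C\log N$. If $n<4J^2$, then $\rho\log N\ge c$ and the claim is trivial.

Otherwise use consecutive blocks in the order $J,J-1,\dots,1$, of lengths

$$n_J=\lfloor n/2\rfloor,\qquad n_j=\lfloor n/(4j^2)\rfloor\ge n/(8j^2)\quad(j<J).$$

Their total length is at most $n$. Let $Q_j$ be the empirical measure of block $j$.

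Set $V_J=\mathbf F$. For $j\ge2$, let $V_{j-1}$ be a maximal subset of $V_j$ with pairwise $L^1(Q_j)$ distances greater than $\alpha_j$. Set $V_0=\{0\}$. Every $f\in\mathbf F$ then has a chain $f=f_J,f_{J-1},\dots,f_0=0$ with $f_j\in V_j$ and $Q_j(|f_j-f_{j-1}|)\le\alpha_j$. Estimate $\pi(f)$ by

$$\sum_{j=1}^JQ_j(f_j-f_{j-1}),$$

clipped to $[0,1]$.

The set $V_j$ is determined before block $j$ begins. Conditionally on the past, apply Lemma 12 on this block to every pair in $V_j\times(V_j\cup\{0\})$, with

$$\alpha=\alpha_j,\qquad\sigma=\sigma_j:=\log\big(2^{j+3}|V_j|^2/\delta\big).$$

The union of the exceptional events has probability at most $2^{-j}\delta$. Since all pairs are included, it does not matter that $f_{j-1}$ was selected using block $j$. With probability at least $1-\delta$, the error for every $f$ is therefore at most

$$\sum_{j=1}^J\Big(12\sqrt{\tau\alpha_j\sigma_j/n_j}+16\tau\sigma_j/n_j\Big).$$

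For $j<J$, Proposition 2 gives $|V_j|\le(30\cdot2^j)^v$, so $\tau\sigma_j/n_j\le Cj^3\rho$. Also $\tau\sigma_J/n_J\le C\rho\log N$. The sum is at most

$$C\sqrt\rho\,\Big(1+\sum_{j\ge1}j^{3/2}2^{-j/2}\Big)+C\rho\,(J^4+\log N)\le C(\sqrt\rho+\rho\log N).\qquad∎$$

### A.4 Proof of Theorem 3

If $\ell$ is not binary, append independent uniform variables $\xi_t\in[0,1]$ to the states and observations. Replace $\ell$ by $\mathbf 1\{\ell(u,\theta)>\xi\}$. This loss is definable, has VC dimension at most $v$, and gives the same $R$ and $\Gamma_{\mathbf F}$.

Apply Theorem 4 to the first $\lfloor n/2\rfloor$ observations, and choose one representative from each part. Conditionally on the chain up to that time, apply Theorem 5 to the representatives and the remaining observations, with $N=n^{C_\ell}$. Let $\hat R(\theta)$ be the estimate for the representative of $\theta$. For fixed $n$, all choices can be made definably, so the estimator is Borel.

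Allow each stage failure probability $\delta/2$. The total error is at most

$$C_\ell\,\tau\log(2n/\delta)/n+C\sqrt\rho+C_\ell\,\rho\log n.$$

The first term is at most $C_\ell\,\rho\log n$, which proves (3). ∎

### A.5 Proofs of the Lower Bounds

**Proof of Proposition 6.** Let $\pi$ be a law on $v$ shattered points. At each step, let the chain draw a fresh state from $\pi$ with probability $1/\tau_0$, and otherwise stay in place. Then $\Gamma_{\mathbf F}\le\sum_{i\ge1}(1-1/\tau_0)^i=\tau_0-1$.

With probability at least $1/2$, the stationary trajectory uses at most $m=\lfloor1+2n/\tau_0\rfloor$ draws. Conditioned on this event, it can be simulated from $m$ independent samples of $\pi$.

By shattering, a uniform estimate of $R$ within $\epsilon$ gives an estimate of $\pi$ within $2\epsilon$ in total variation. The minimax expected total variation error for a law on $v\ge2$ points, given $m$ independent samples, is at least $c\min\{1,\sqrt{v/m}\}$ (see Han et al., 2015). The claim follows. ∎

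**Proof of Proposition 8.** Fix a shattered tree of depth $n$. Let $W_1,W_2,\dots$ be independent uniformly random paths, each viewed as a labelled sequence $(z_t,y_t)_{t\le n}$. Put

$$\langle W,h\rangle=\frac1n\sum_ty_th(z_t),\qquad a_m=\mathbb E\max_h\sum_{i\le m}\langle W_i,h\rangle.$$

Then $a_1=1$. By Jensen's inequality, replacing each path by one uniformly chosen entry can only increase $a_m$. Each chosen label is a fair sign independent of its instance. Hence (1) gives $a_m\le C\sqrt{vm}$. Choose an integer $M\le C'v$ with $a_M<M/2$.

Given $W_1,\dots,W_m$, define a chain that walks down the tree with fair labels and restarts after a leaf. At each step, with probability $15/16$ it shows its current labelled instance. Otherwise it shows a uniformly chosen entry of $W_1,\dots,W_m$. From every state, the expected next loss of $h$ is

$$R(h)=\frac12-\frac1{32m}\sum_{i\le m}\langle W_i,h\rangle.$$

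Thus $\Gamma_{\mathbf F}=0$. Start the chain so that its first $n$ steps follow $W_{m+1}$.

Suppose $j$ of these observations were replaced. A classifier that fits $W_{m+1}$ makes at most $j$ errors on the sample, so the same holds for an empirical minimizer $\hat h$. Then $\hat h$ makes at most $2j$ errors on $W_{m+1}$. Since $\mathbb Ej=n/16$, we get $\mathbb E\langle W_{m+1},\hat h\rangle\ge3/4$.

If the expected excess risk were at most $\epsilon=1/(128M)$ on all these chains, then for $1\le m<M$,

$$a_{m+1}\ge a_m-32m\epsilon+3/4\ge a_m+1/2.$$

This contradicts $a_M<M/2$. ∎

**Proof of Proposition 9.** *The class.* Let $E_0\subset\dots\subset E_T$ be finite fields with $|E_j|=2^{2^j}$. A *$j$-line* is a set $a+bE_j$ with $a,b\in E_T$ and $b\ne0$. Two distinct points $a,a'$ lie on exactly one $j$-line, namely $a+(a'-a)E_j$. Hence any two lines sharing two points are nested.

Let $\Theta=E_T$. Observations are pairs $(L,y)$, where $L$ is a line and $y=\pm1$. Use the 0–1 loss of the classifier $h_a$ that labels $L$ positive exactly when $a\in L$. If three lines were shattered, two of them would share two points without being nested. So the VC dimension is at most two.

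*The chains.* Fix $a$. We define a kernel $Q_a$ on the labelled lines through $a$. Suppose the current line $L$ is a $j$-line. If $j=0$, first replace $L$ by $E_T$ and $j$ by $T$. Put $q=|E_{j-1}|$. Exactly $q+1$ of the $(j-1)$-lines contain $a$ and lie in $L$, and each other point of $L$ is on exactly one of them. Move

- to each of these lines, with label $+1$, with probability $\beta/q$;
- to $(L,-1)$ with probability $(1-\beta)/2$;
- to $(L,+1)$ with probability $(1-\beta)/2-\beta/q\ge0$.

The expected next loss of $h_a$ is $(1-\beta)/2$. For $a'\notin L$, it is the probability of a positive label, which is $(1+\beta)/2$. For $a'\in L\setminus\{a\}$, it is $(1-\beta)/2+q\cdot\beta/q=(1+\beta)/2$.

These values do not depend on the current state. Hence $P_a=(1-1/\tau_0)\,\mathrm{Id}+Q_a/\tau_0$ has $\Gamma_{\mathbf F}\le\tau_0-1$. Any estimate with uniform error below $\beta/2$ identifies $a$.

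*The stationary laws.* Every state leads to $(E_T,-1)$, so $P_a$ has a unique invariant law. Affine maps of $E_T$ permute these kernels and act transitively on the pairs $(a,L)$ with $L$ a $j$-line through $a$. So the stationary mass of $(L,y)$ is $\mathbf 1\{a\in L\}$ times a function of $j$ and $y$.

Identify levels $0$ and $T$. The level then moves around a cycle of length $T$, with step probabilities between $\beta/\tau_0$ and $3\beta/(2\tau_0)$. Each level has stationary mass at most $3/(2T)$, and the stationary flow along each edge is at most $3\beta/(2\tau_0T)$. The probability that the sample visits level $0$ or $T$ is therefore at most

$$\frac3{2T}+\frac{3n\beta}{2\tau_0T}\le\frac14.$$

*The lower bound.* Along a sample that avoids these levels the lines decrease, and the last line $L_n$ has at least four points. The likelihood of the sample is the same for every $a\in L_n$, and zero for other $a$. Under a uniform prior, any rule thus identifies $a$ with probability at most $1/4+1/4$. So for some $a$ the error is at least $\beta/2$ with probability at least $1/2$.

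For the countable class, use all points and lines of the field $\bigcup_jE_j$. The VC bound is unchanged. Under the chains above, each point outside $E_T$ has expected next loss $(1+\beta)/2$, so the same proof applies for every $T$. ∎

## References

- B. Abélès, E. Clerico and G. Neu (2025). Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*; arXiv:2406.12600.
- T. Adams and A. Nobel (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38.
- A. Agarwal and J. Duchi (2013). The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59.
- S. Basu (2010). Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.* 100.
- K. Buescher and P. R. Kumar (1996). Learning by canonical smooth estimation, I: Simultaneous estimation. *IEEE Trans. Automat. Control* 41.
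- H. Chen, A. Gupta, Y. Sun and N. Shroff (2023). Hoeffding's inequality for Markov chains under generalized concentrability condition. arXiv preprint.
- A. Chernikov, D. Galvin and S. Starchenko (2020). Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.* 26.
- A. P. Dawid and A. Tewari (2020). On learnability under general stochastic processes. arXiv:2005.07605.
- J. Dedecker and C. Prieur (2007). An empirical central limit theorem for dependent sequences. *Stochastic Process. Appl.* 117.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- R. Dudley (1999). *Uniform Central Limit Theorems.* Cambridge University Press.
- J. Ferrante and C. Rackoff (1975). A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4.
- P. Glynn and D. Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56.
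- Y. Han, J. Jiao and T. Weissman (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* 61.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- O. Kachaiev, L. Brogat-Motte, S. Villa and L. Rosasco (2026). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.
- B. Kloeckner (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.* 24.
- A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim and S. Brugiapaglia (2026). Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.
- V. Kuznetsov and M. Mohri (2015). Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS*.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.
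- E. Rio (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.
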